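# The Exact Trade-off Between Efficiency and Large Errors in Adaptive Randomized Clinical Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive treatment assignment can lower the asymptotic variance of a treatment effect estimator. It can also raise the probability of a large error, because misleading interim data distort the allocation. We determine which combinations of variance and error probability are possible in a two-arm trial with discrete covariates and arbitrary bounded outcomes. For any lower semicontinuous, convex specification of tail exponents, we give a necessary and sufficient condition for some design and estimator to meet it. The condition involves one allocation for each population and no optimization over trial histories. We derive the efficiency bound under the specification and construct a single multi-stage design that attains it at every nondegenerate population where it is finite. Retaining a fraction $\rho$ of the tail exponents of stratified 1:1 randomization inflates the optimal variance by a worst-case factor of exactly $2/(2-\rho)$. With $\rho=1$, covariate-independent adaptation generically gains nothing, whereas covariate-dependent adaptation can retain more than 95% of the unconstrained gain.

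## 1 Introduction

A randomized clinical trial is expected to estimate a treatment effect precisely and to give a seriously wrong answer only rarely. The first requirement is usually expressed through an asymptotic variance. The second can be expressed through the exponential rate at which the probability of a fixed error decreases with the sample size (Bahadur, 1960).

The choice of treatment assignment is well understood for the first requirement. Zhang, Zhang and Liu (2023) derive the optimal allocations under covariate-independent randomization (CIR) and covariate-dependent randomization (CDR). These allocations depend on unknown variances, which can be learned during the trial (Hahn, Hirano and Karlan, 2011; Li and Owen, 2023). Zhang, Zhang and Liu (2025) develop multi-stage CIR and CDR designs for this purpose and compare them with one-stage designs. No adaptive design improves on the optimal CDR variance (Armstrong, 2022; see also Li and Simchi-Levi, 2026).

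These results describe trials in which the interim estimates are accurate. Consider instead a trial in which, by chance, few control patients have had an event at the interim analysis. The control mean and variance are both underestimated. A design optimized for the risk difference then moves patients away from the arm whose estimate most needs correcting. Cai and Rafi (2024) and Yamin (2026) study the resulting loss of precision with small pilots. In large trials the problem disappears from the asymptotic variance but remains in the tails. How much efficiency can adaptation deliver if the tails must be protected?

The closest results concern fixed-budget best-arm identification. Adaptation cannot always match the best fixed allocation (Degenne, 2023). Equal allocation cannot be uniformly improved with two Bernoulli arms (Wang, Ariu and Proutiere, 2024), although it can with three or more Gaussian arms (Imbens, Qin and Wager, 2025). Komiyama, Tsuchiya and Honda (2022) give two bounds on achievable exponents. Their simple bound lets the allocation depend on the final empirical distributions, and they do not show it to be attainable in general. Their attainable bound is a limit of optimization problems over sequences of increasing length.

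In this article, we show that for estimation with convex tail exponents the simple type of bound is exact. An adaptive trial can meet precisely the guarantees available to an investigator who chooses the allocation after seeing the empirical distributions. We also find the smallest variance compatible with each guarantee and attain it at all populations simultaneously. Our design adapts the stored-sample idea in the delayed optimal tracking algorithm of Komiyama et al. (2022). The new ingredients are an averaged estimator that removes the optimization over sequences, an assignment rule that accommodates uncontrolled covariate arrivals, and a perturbation argument that gives variance optimality without an outcome model or continuity of the optimal allocation.

## 2 Preliminaries

Let $W\in\{1,\dots,J\}$ be a discrete or coarsened baseline covariate, with $J=1$ allowed. The potential outcomes $Y(1),Y(0)$ take values in a closed set $\mathcal Y\subset[0,1]$ containing 0 and 1. This covers binary, ordinal and bounded continuous outcomes. We call $c=(w,a)$ a *cell*.

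A *population* $P$ consists of a covariate distribution $q=q^P$ and, for each cell, a law $P_c$ of $Y(a)$ given $W=w$. Its mean and variance are $m_c$ and $v_c$. Write $\mu_a=\sum_wq_wm_{wa}$ and $\mu=(\mu_1,\mu_0)'$. The set $\mathcal P$ of all populations is compact under the metric
$$d(P,P')=\max\Big\{\|q^P-q^{P'}\|_{\rm TV},\ \max_c\mathcal W(P_c,P'_c)\Big\},$$
where $\mathcal W$ is the Wasserstein-1 distance. Note that $|\mu(P)-\mu(P')|_\infty\le2d(P,P')$. A population is *nondegenerate* if all $q_w$ and $v_c$ are positive.

The treatment effect is $\delta=g(\mu_1)-g(\mu_0)$, where $g$ has a continuous positive derivative on $(0,1)$. An *allocation* is a vector $p\in[0,1]^J$, and we write $p_{w1}=p(w)$ and $p_{w0}=1-p(w)$. For nondegenerate $P$, put $g_a=g'(\mu_a)$ and $\tau(w)=g_1m_{w1}-g_0m_{w0}$. The usual variance bound for allocation $p$ is
$$V(p;P)=\operatorname{var}\{\tau(W)\}+\sum_c\frac{q_wg_a^2v_c}{p_c}.$$
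It is strictly convex on $(0,1)^J$ and infinite on the boundary. Its minimum $V_{\rm opt}(P)$ is the variance of the optimal CDR design.

A trial enrolls $n$ independent patients from $P$. The assignment $A_i$ may depend on $W_i$, all earlier observed data and external randomization. A *procedure* specifies such a design and an estimator $\widehat\mu\in[0,1]^2$ for each $n$. It is *consistent* if $\widehat\mu\to\mu(P)$ in probability under every $P\in\mathcal P$. Let $N_w$ and $N_c$ be the final stratum and cell counts. The realized allocation is $\widehat p(w)=N_{w1}/N_w$, with $0/0=1/2$.

An estimator $\widehat\delta$ is *regular* at $P$ with variance $\sigma^2$ if $\sqrt n\{\widehat\delta-\delta(P^{(n)})\}$ converges in distribution to $N(0,\sigma^2)$ under every local sequence $P^{(n)}$. Here each component of $P^{(n)}$ has density $1+h/\sqrt n$ relative to the corresponding component of $P$, with its own bounded, centered $h$.

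We measure large errors by
$$L(P,\theta)=\limsup_{n\to\infty}\frac1n\log E_P\exp(n\theta'\widehat\mu),\qquad\theta\in\mathbb R^2.$$
A *guarantee* is any function $\Gamma:\mathcal P\times\mathbb R^2\to(-\infty,\infty]$ that is upper semicontinuous in $P$. A procedure *meets* $\Gamma$ if $L\le\Gamma$ everywhere.

This formulation includes convex tail bounds. Let $\Delta=\mu_1-\mu_0$ and $\widehat\Delta=\widehat\mu_1-\widehat\mu_0$. Let $\Phi\ge0$ be lower semicontinuous on $\mathcal P\times[-1,1]$, convex in its second argument, and zero at $(P,\Delta(P))$. Consider the requirements
$$
\begin{aligned}
\limsup_n n^{-1}\log\Pr\nolimits_P(\widehat\Delta\ge t)&\le-\Phi(P,t),&&t>\Delta(P),\\
\limsup_n n^{-1}\log\Pr\nolimits_P(\widehat\Delta\le t)&\le-\Phi(P,t),&&t<\Delta(P).
\end{aligned}\tag{1}
$$
They are equivalent to the guarantee with $\Gamma(P,(\lambda,-\lambda))=\max_t\{\lambda t-\Phi(P,t)\}$ and $\Gamma=\infty$ for other $\theta$. One direction follows from Markov's inequality and convex duality. The other follows by dividing $[-1,1]$ into short intervals.

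A natural guarantee comes from a one-stage comparator. Fix $\pi\in(0,1)^J$, and assign patients from stratified lists whose initial segments contain a fraction $\pi(w)$ of treated patients, up to a bounded number of patients. Conditioning on covariates and assignments shows that the inverse probability weighted means, truncated to $[0,1]$, have $L$ equal to
$$\Lambda_\pi(P,\theta)=\log\sum_wq_w\prod_{a=0}^1\Big\{\int e^{\theta_ay/\pi_{wa}}\,dP_{wa}(y)\Big\}^{\pi_{wa}}.$$
The choice $\Gamma=\Lambda_\pi$ preserves the comparator's joint large deviation bound for the two means, and so protects every effect measure, including the log-odds ratio. For the mean difference, the comparator's exponent is
$$I_\pi(P,t)=\sup_\lambda\{\lambda t-\Lambda_\pi(P,(\lambda,-\lambda))\}.$$
Taking $\Phi=\rho I_\pi$ retains a fraction $\rho$ of it. Taking $\Phi(P,t)=\{t-\Delta(P)\}^2/2$ retains Hoeffding's bound for a 1:1 trial. In general, we do not assume that any one-stage design meets $\Gamma$.

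With the convention $0\cdot\infty=0$, define
$$K_p(Q,P)=\operatorname{KL}(q^Q\|q^P)+\sum_cq^Q_wp_c\operatorname{KL}(Q_c\|P_c).$$
The set of *permissible allocations* at $Q$ is
$$S_\Gamma(Q)=\{p:\ K_p(Q,P)+\Gamma(P,\theta)\ge\theta'\mu(Q)\ \text{ for all }P,\theta\}.\tag{2}$$
This set is compact and convex (Lemma 1 in Appendix B). For a guarantee of the form (1), the condition is simply $K_p(Q,P)\ge\Phi(P,\Delta(Q))$ for all $P$. The Gibbs variational formula, applied first to outcomes and then to covariates, gives
$$\Lambda_\pi(P,\theta)=\max_Q\{\theta'\mu(Q)-K_\pi(Q,P)\}.\tag{3}$$
Thus $\pi$ is permissible at every $Q$ if and only if $\Gamma\ge\Lambda_\pi$.

Finally, for nondegenerate $P$, let
$$V_\Gamma(P)=\min_{p\in S_\Gamma(P)}V(p;P).$$
When this is finite, its unique minimizer is denoted by $p_\Gamma(P)$.

## 3 Adaptive Design

Assume that $S_\Gamma(Q)$ is nonempty for every $Q$. Since $p_\Gamma$ need not be continuous, we relax the guarantee slightly:
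$$\Gamma^\varepsilon(P,\theta)=\sup_{d(P,P')\le\varepsilon}\Gamma(P',\theta)+\varepsilon(1+|\theta|_1).$$
Write $S^\varepsilon(Q)$ for the corresponding permissible set. Let $p^\varepsilon(Q)$ minimize $V(\cdot;Q)$ over this set if $Q$ is nondegenerate, and let it be any element of the set otherwise.

The trial has $k$ stages, where $k\le n^{1/4}$ tends to infinity, arbitrarily slowly if desired. The stage sizes $n_s$ differ by at most one. Put $M=\lceil n/k\rceil$ and $\varepsilon=k^{-1/3}$. For design purposes, each outcome is rounded down to the smallest point of $\mathcal Y$ in its interval $[j/k,(j+1)/k)$. Let $\mathcal Y_n$ be the resulting grid and $U$ the uniform law on it.

Each cell holds a *reserve* $R_c$, which is a finite measure on $\mathcal Y_n$ with total mass $|R_c|$. Initially $R_c=3MU$ and $p_0\equiv1/2$. Stage $s=1,\dots,k$ proceeds as follows.

1. **Assign and deposit.** If $|R_{w1}|$ and $|R_{w0}|$ differ by at most $2M$, a patient in stratum $w$ receives treatment 1 with probability $p_{s-1}(w)$. Otherwise the assignment is *forced* to the arm with the smaller reserve. A unit mass at the patient's rounded outcome is added to the reserve of the patient's cell.

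2. **Optimize.** At the end of the stage, let $n_{sw}$ be the number of its patients in stratum $w$. Let $Q_s$ have covariate probabilities $n_{sw}/n_s$ and outcome laws $Q_{s,c}=R_c/|R_c|$. Set
$$p_s=(1-\varepsilon)p^\varepsilon(Q_s)+\varepsilon/2.$$

3. **Withdraw.** Subtract $n_{sw}\,p_{s,c}\,Q_{s,c}$ from each $R_c$.

Every withdrawal is possible, as shown in Appendix B. Assignments within a stage use only the masses of the reserves, so outcomes are needed only at the interim analyses. The forcing rule is a version of the big stick design of Soares and Wu (1983). For each $n$, only finitely many $Q_s$ can arise, so the choice of $p^\varepsilon$ raises no measurability issue.

The reserves reverse the usual order of allocation and observation. The data withdrawn at stage $s$ have empirical population exactly $Q_s$ and allocation exactly $p_s$, although $p_s$ was chosen after $Q_s$ was seen. Later patients replace what was withdrawn. The inequality in (2) therefore applies, up to the relaxation, to every withdrawal, however unrepresentative the data are.

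## 4 Treatment Effect Estimation

Let $\overline Y_c$ be the mean of all unrounded outcomes in cell $c$, or zero if there are none. Define
$$\widetilde\mu_a=\sum_w\frac{N_w}{n}\overline Y_{wa},\qquad\overline\mu=\sum_{s=1}^k\frac{n_s}{n}\mu(Q_s).$$
The first is the ordinary stratified estimator, and the second averages over withdrawals. We use
$$\widehat\mu=\begin{cases}\widetilde\mu,&|\widetilde\mu-\overline\mu|_\infty\le2\varepsilon,\\ \overline\mu,&\text{otherwise},\end{cases}\tag{4}$$
and $\widehat\delta=g(\widehat\mu_1)-g(\widehat\mu_0)$, defined arbitrarily when a mean is 0 or 1.

The first theorem applies to every procedure, including fully sequential ones.

**Theorem 1.** *Suppose a consistent procedure meets $\Gamma$. Then, for every $P$, the set $S_\Gamma(P)$ is nonempty and the distance from $\widehat p$ to it converges to zero in probability under $P$. If $P$ is nondegenerate, every estimator of $\delta$ from the same trial that is regular at $P$ has variance at least $V_\Gamma(P)$.*

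The second theorem shows that there is no other obstruction.

**Theorem 2.** *Suppose $S_\Gamma(Q)$ is nonempty for every $Q\in\mathcal P$. The design of Section 3 with the estimator (4) has the following properties.*

*(a) It is consistent and meets $\Gamma$.*

*(b) Under every $P$, with probability tending to one, no assignment is forced and $\widehat\mu=\widetilde\mu$.*

*(c) At every nondegenerate $P$ with $V_\Gamma(P)<\infty$, we have $\widehat p\to p_\Gamma(P)$ in probability, and $\widehat\delta$ is regular with variance $V_\Gamma(P)$.*

A guarantee can therefore be met if and only if its permissible sets are all nonempty, and $V_\Gamma$ is then its exact efficiency bound. By part (b), the trial is with high probability an ordinary multi-stage CDR trial with a stratified analysis. The two safeguards act only on rare paths.

The theorems also characterize the attainable functions $L$. Call any map $\phi:\mathcal P\to[0,1]^J$ an *allocation rule*, and put
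$$\Gamma_\phi(P,\theta)=\sup_Q\{\theta'\mu(Q)-K_{\phi(Q)}(Q,P)\}.$$

**Corollary 1.** *Let $\mathcal Y$ be finite, and let $\mathcal P_+$ be the set of populations whose covariate and outcome probabilities are all positive.*

*(a) Every consistent procedure has $L\ge\Gamma_\phi$ on $\mathcal P_+\times\mathbb R^2$ for some allocation rule $\phi$.*

*(b) For every allocation rule $\phi$, some consistent procedure has $L\le\Gamma_\phi$ on that set.*

*(c) Suppose $\Gamma$ can be met, and fix $P_0\in\mathcal P_+$ and $\theta_0$. Among consistent procedures meeting $\Gamma$, the minimum of $L(P_0,\theta_0)$ is*
$$\sup_Q\Big\{\theta_0'\mu(Q)-\max_{p\in S_\Gamma(Q)}K_p(Q,P_0)\Big\}.$$

**Remark 1.** If a one-stage design already meets the guarantee, a fixed number of stages recovers an explicit share of the gain. For a 1:1 comparator, $k$ stages with sizes asymptotically in the ratio $2:1:\dots:1$ meet $\Gamma$ and recover at least $(k-1)/(k+1)$ of $V(1/2;P)-V_\Gamma(P)$. This is Theorem 3 in Appendix A.

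## 5 Application

We now compare adaptive designs with stratified 1:1 randomization, taking $g$ to be the identity. For $0<\rho\le1$, let $V_\rho$ be the efficiency bound under (1) with $\Phi=\rho I_{1/2}$.

**Corollary 2.**

*(a) For every $J$ and $\mathcal Y$, the supremum of $V_\rho(P)/V_{\rm opt}(P)$ over nondegenerate $P$ equals $2/(2-\rho)$.*

*(b) For $\rho=1$, every permissible allocation at $P$ satisfies*
$$\sum_wq_w\{p(w)-1/2\}(m_{w1}+m_{w0}-1)=0.\tag{5}$$

*(c) Let the outcome be binary, with two equally likely strata in which $(m_{w1},m_{w0})$ equals $(0.5,0.9)$ and $(0.9,0.5)$. The allocation $(0.6,0.4)$ is permissible for $\rho=1$.*

*(d) Let the outcome be binary, $J=1$, and $\Phi(P,t)=\{t-\Delta(P)\}^2/2$. The efficiency bound equals $V_{\rm opt}$ whenever $\mu_1,\mu_0\in[1/6,5/6]$.*

By part (a), a procedure that attains $V_{\rm opt}$ at every nondegenerate population cannot guarantee any positive fraction of the 1:1 exponents. No change in the number of stages or in the estimator avoids this loss.

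Parts (b) and (c) separate CIR from CDR. An allocation that is constant across strata satisfies (5) only if it is 1:1 or $\mu_1+\mu_0=1$. Thus a design whose allocation is asymptotically the same in all strata generically cannot gain efficiency without harming a tail. In the example of part (c), such a design has variance at least $0.840$. The permissible CDR allocation has variance below $0.8017$, while $V_{\rm opt}=0.800$. Theorem 2 therefore delivers more than 95% of the possible gain at this population, with no loss of tail exponent at any population or threshold.

Part (d) shows that the choice of guarantee matters. If only the distribution-free bound of the 1:1 trial must be preserved, full efficiency is available over a wide range of response rates.

## 6 Discussion

The results reduce the joint choice of an adaptive design and an estimator to a family of convex programs, one for each population. The constraints in (2) are linear in the allocation but infinite in number, and we have not studied their numerical solution. Our conclusions are asymptotic. The tuning constants were chosen to simplify the proofs, and finite-sample performance remains to be evaluated.

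Convexity is what allows estimates to be averaged over withdrawals. A requirement imposed at a single threshold, such as a bound on the probability of choosing the wrong treatment, is not convex in the sense of (1). Theorem 2 gives sufficient conditions for such a requirement through any convex bound that implies it, but we do not claim that they are necessary. Continuous covariates and unbounded outcomes also remain open.

## Appendix A: Extension to a Fixed Number of Stages

Suppose $\Gamma\ge\Lambda_\pi$. Fix $k\ge2$, and let $\alpha=\min_c\pi_c$. Stages $2,\dots,k$ each enroll
$$M=\lfloor(n-n^{3/4})/(k-1+1/\alpha)\rfloor$$
patients. Stage 1 enrolls the rest, using the stratified lists for $\pi$. Put $\varepsilon=n^{-1/10}$, and round outcomes as in Section 3 using intervals of length $1/\lceil n^{1/4}\rceil$.

The reserves start empty, and each stage's rounded outcomes are deposited at its end. After the deposit of stage $s$, let $Q_s$ have covariate probabilities proportional to $|R_{w1}|+|R_{w0}|$ and outcome laws $R_c/|R_c|$, with $U$ used for an empty reserve. For $s<k$, proceed as follows unless an alarm has already been raised.

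1. Set $p_s=p^\varepsilon(Q_s)$ and $\omega_c=q_w^{Q_s}p_{s,c}$. Raise an alarm if $M\omega_c>|R_c|$ for some $c$.

2. Otherwise randomize stage $s+1$ according to $p_s$. Raise an alarm as soon as some cell count among the first $j$ patients of that stage differs from $j\omega_c$ by more than $n^{2/3}$.

3. Let $j_s$ be the number of patients randomized according to $p_s$. Before depositing stage $s+1$, withdraw $j_s\omega_cQ_{s,c}$ from each reserve.

After an alarm, all remaining patients are assigned from the lists, and $j_s=0$ at later interim analyses. Put $j_k=n-\sum_{s<k}j_s$, and use (4) with $\overline\mu=\sum_s(j_s/n)\mu(Q_s)$.

**Theorem 3.** *This procedure is consistent and meets $\Gamma$. Let $\gamma_k=(k-1)/(k-1+1/\alpha)$. At every nondegenerate $P$, the estimator $\widehat\delta$ is regular with variance*
$$V\big((1-\gamma_k)\pi+\gamma_kp_\Gamma(P);P\big)\le(1-\gamma_k)V(\pi;P)+\gamma_kV_\Gamma(P).$$

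## Appendix B: Proofs

We use the convexity, weak lower semicontinuity and data processing properties of relative entropy, and the variational inequality $\operatorname{KL}(F\|G)\ge E_Fh-\log E_Ge^h$ (Dupuis and Ellis, 1997). Write $P\succeq Q$ if, for some $\eta>0$, every component of $P$ is at least $\eta$ times the corresponding component of $Q$. All divergences in $K_p(Q,P)$ are then finite.

### Properties of the permissible set

**Lemma 1.**

*(a) In (2), it suffices to consider $P\succeq Q$. The set $S_\Gamma(Q)$ is compact and convex.*

*(b) Each $\Gamma^\varepsilon$ is a guarantee, and $\bigcap_{\varepsilon>0}S^\varepsilon(Q)=S_\Gamma(Q)$.*

*(c) If $0<\eta\le1$ and $d(Q,Q')\le\eta^2$, then $S^\varepsilon(Q')\subset S^{\varepsilon+3\eta}(Q)$ for every $\varepsilon\ge0$.*

*(d) Let $P$ be nondegenerate with $V_\Gamma(P)<\infty$. If $0<\varepsilon_n\to0$ and $d(Q_n,P)\le\varepsilon_n^2/9$, then $p^{\varepsilon_n}(Q_n)\to p_\Gamma(P)$.*

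*Proof.* (a) Given $P$, form the componentwise mixture $P_\eta=(1-\eta)P+\eta Q$. Then $P_\eta\succeq Q$ and $K_p(Q,P_\eta)\le K_p(Q,P)$. Also, $\limsup_{\eta\to0}\Gamma(P_\eta,\theta)\le\Gamma(P,\theta)$. The inequalities for $P_\eta$ therefore imply the one for $P$. For $P\succeq Q$, the function $K_p(Q,P)$ is finite and affine in $p$, which gives compactness and convexity.

(b) Suppose $P_j\to P$ and $d(P_j,P_j')\le\varepsilon$. By compactness, every subsequence of $P'_j$ has a limit point, which lies within $\varepsilon$ of $P$. Upper semicontinuity of $\Gamma$ thus passes to $\Gamma^\varepsilon$. It also gives $\Gamma^\varepsilon\downarrow\Gamma$ as $\varepsilon\downarrow0$.

(c) We first show that for every $P$ there is a $P'$ with
$$d(P,P')\le2\eta,\qquad K_p(Q',P')\le K_p(Q,P)+3\eta\quad\text{for all }p.\tag{6}$$
Let $F,F',G$ be corresponding components of $Q,Q',P$. For the covariate component we use the discrete metric, under which $\mathcal W$ is total variation. An optimal coupling provides a Markov kernel $\kappa$ with $F\kappa=F'$ and mean displacement at most $\eta^2$ under $F$.

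Let $f$ be the density, relative to $F$, of the absolutely continuous part of $G$. Define
$$G_1=\min(f,1/\eta)F,\qquad G_2=G_1\kappa+(G-G_1).$$
Since $G_1\le F/\eta$, we have $\mathcal W(G,G_2)\le\eta$. Define the divergence from a subprobability measure by the usual integral. Then $G_2\ge G_1\kappa$ and data processing give
$$\operatorname{KL}(F'\|G_2)\le\operatorname{KL}(F\|G_1)=\operatorname{KL}(F\|G)+\int\log^+(\eta f)\,dF\le\operatorname{KL}(F\|G)+\eta.$$
Take $G'=(1-\eta)G_2+\eta F'$ as the component of $P'$. It satisfies $\mathcal W(G,G')\le2\eta$ and
$$\operatorname{KL}(F'\|G')\le\min\{\operatorname{KL}(F\|G)+\eta,\ \log(1/\eta)\}.$$
Replacing the cell weights $q^{Q'}_wp_c$ in $K_p(Q',P')$ by $q^Q_wp_c$ changes it by at most $\eta^2\log(1/\eta)\le\eta$. The covariate divergence and the weighted sum of outcome divergences each contribute at most one further $\eta$. This proves (6).

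If $p\in S^\varepsilon(Q')$, it follows that
$$\theta'\mu(Q)\le K_p(Q',P')+\Gamma^\varepsilon(P',\theta)+2\eta^2|\theta|_1\le K_p(Q,P)+\Gamma^{\varepsilon+3\eta}(P,\theta).$$

(d) For large $n$, the population $Q_n$ is nondegenerate, and part (c) gives
$$S_\Gamma(P)\subset S^{\varepsilon_n}(Q_n)\subset S^{2\varepsilon_n}(P).$$
By (a), (b) and the second inclusion, every limit point $p$ of $p^{\varepsilon_n}(Q_n)$ belongs to $S_\Gamma(P)$. By the first inclusion,
$$V(p^{\varepsilon_n}(Q_n);Q_n)\le V(p_\Gamma(P);Q_n)\to V_\Gamma(P).$$
At nondegenerate populations, $V$ is jointly continuous with values in $(0,\infty]$. Hence $V(p;P)\le V_\Gamma(P)$, and uniqueness gives $p=p_\Gamma(P)$. ∎

### Proof of Theorem 1

Call $p$ a *limit allocation* under $Q$ if $\limsup_n\Pr_Q(\widehat p\in O)>0$ for every neighborhood $O$ of $p$. By a finite covering argument, every closed set $F$ with $\limsup_n\Pr_Q(\widehat p\in F)>0$ contains a limit allocation. In particular, limit allocations exist.

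We use the classical change of measure argument (Bahadur, 1960; Kaufmann, Cappé and Garivier, 2016). Fix $P\succeq Q$, and put $c_i=(W_i,A_i)$. The assignment probabilities cancel from the trial's log-likelihood ratio, which is
$$\ell=\sum_{i=1}^n\Big\{\log\frac{q^Q_{W_i}}{q^P_{W_i}}+\log\frac{dQ_{c_i}}{dP_{c_i}}(Y_i)\Big\}.$$
Each logarithm is bounded above, and under $Q$ it is below $-x$ with probability at most $e^{-x}$. Its variance is therefore bounded. Centering the terms at their conditional means gives martingale differences, so
$$\ell=n\operatorname{KL}(q^Q\|q^P)+\sum_cN_c\operatorname{KL}(Q_c\|P_c)+O_p(\sqrt n)=nK_{\widehat p}(Q,P)+o_p(n).$$

Now $E_Pe^{n\theta'\widehat\mu}\ge E_Qe^{n\theta'\widehat\mu-\ell}$. Restrict the last expectation to the event that $\widehat p$, $\widehat\mu$ and $\ell/n$ are close to $p$, $\mu(Q)$ and $K_p(Q,P)$, respectively. If $p$ is a limit allocation, this event has probability bounded away from zero along a subsequence. Thus every consistent procedure satisfies
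$$L(P,\theta)\ge\theta'\mu(Q)-K_p(Q,P).\tag{7}$$
If $L\le\Gamma$, Lemma 1(a) shows that every limit allocation lies in $S_\Gamma(Q)$. This proves nonemptiness. Applying the covering argument to $\{p:\operatorname{dist}(p,S_\Gamma(Q))\ge\eta\}$ proves the assertion about $\widehat p$.

For the variance bound, let $P$ be nondegenerate, and pass to a subsequence along which $E_P\widehat p\to\overline p$. Convexity gives $\overline p\in S_\Gamma(P)$, and $E_PN_c/n\to q_w\overline p_c$. Fix $\eta>0$, and form $P^{(n)}$ using the covariate score $\tau(w)-E\tau(W)$ and the outcome scores
$$h_c(y)=\frac{(2a-1)g_a(y-m_c)}{\overline p_c+\eta}.$$
Then
$$\sqrt n\{\delta(P^{(n)})-\delta(P)\}\to D_\eta:=\operatorname{var}\{\tau(W)\}+\sum_c\frac{q_wg_a^2v_c}{\overline p_c+\eta}.$$
By the chain rule, the divergence between the laws of the trial under $P$ and under $P^{(n)}$ converges to
$$\frac12\Big[\operatorname{var}\{\tau(W)\}+\sum_c\frac{q_w\overline p_cg_a^2v_c}{(\overline p_c+\eta)^2}\Big]\le\frac{D_\eta}2.$$
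For a regular estimator, $\sqrt n\{\widehat\delta-\delta(P)\}$ has limits $N(0,\sigma^2)$ and $N(D_\eta,\sigma^2)$ under these two laws. Data processing and lower semicontinuity imply $D_\eta^2/(2\sigma^2)\le D_\eta/2$. Letting $\eta\downarrow0$ gives $\sigma^2\ge V(\overline p;P)\ge V_\Gamma(P)$. ∎

### Proof of Theorem 2

**Step 1: The reserves remain positive.** Let $H_w=|R_{w1}|-|R_{w0}|$, and let $H_w^0$ be its value at the start of a stage. After $j$ patients of stratum $w$ have entered that stage, the forcing rule ensures
$$|H_w|\le\max(|H_w^0|-j,\ 2M+1).$$
The withdrawal changes $H_w$ by at most $n_{sw}\le M$, so afterwards $|H_w|\le\max(|H_w^0|,3M+1)$. By induction, $|H_w|\le4M$ at all times.

In each stratum, a stage withdraws exactly as much mass as it deposits. The total after a withdrawal is therefore $6M$. Hence $M\le|R_c|\le7M$ throughout. Since a withdrawal is proportional to the current reserve, it leaves a nonnegative measure.

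**Step 2: Bounding the divergence withdrawn.** For a measure $R$ and a probability law $G$ on a finite set, put $\Psi(R;G)=|R|\operatorname{KL}(R/|R|\,\|\,G)$, with $\Psi(0;G)=0$. This function is nonnegative and homogeneous in $R$. It is also subadditive, by the log-sum inequality. A deposit $B$ thus increases it by at most $\Psi(B;G)$. A proportional withdrawal $C$ decreases it by exactly $\Psi(C;G)$. Consequently,
$$\sum_s\Psi(C_s;G)+\Psi(R^{\rm final};G)\le\Psi(R^{\rm initial};G)+\sum_s\Psi(B_s;G).\tag{8}$$

Fix $P$, and let $P_c^\circ$ be the law of a rounded outcome in cell $c$. Let $B_{sc}$ count the rounded outcomes in that cell at stage $s$, and let $B_{s0}=(n_{sw})_w$. Define
$$T=\sum_s\Big\{\Psi(B_{s0};q^P)+\sum_c\Psi(B_{sc};P_c^\circ)\Big\}.$$
Each possible array $(B_{sc})$ defines one empirical population per stage, with $P_c^\circ$ used in empty cells. For a fixed array, the likelihood ratio of these populations against $(q^P,P^\circ)$ has expectation at most one under $P$. At the observed array, this ratio equals $e^T$. Summing over arrays gives
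$$E_Pe^T\le(n+1)^{2Jk|\mathcal Y_n|}=e^{o(n)},\tag{9}$$
because $|\mathcal Y_n|\le k+1$ and $k\le n^{1/4}$.

Let $P'$ have covariate distribution $q^P$ and outcome laws $P'_c=(1-\varepsilon)P_c^\circ+\varepsilon U$. Then $d(P,P')\le2\varepsilon$, and
$$\Psi(B;P'_c)\le\Psi(B;P_c^\circ)-|B|\log(1-\varepsilon),\qquad\Psi(3MU;P'_c)\le3M\log(1/\varepsilon).$$
Apply (8) in each cell with $G=P'_c$, and add the covariate terms. This gives, on every path,
$$\sum_sn_sK_{p_s}(Q_s,P')\le T-n\log(1-\varepsilon)+6JM\log(1/\varepsilon)=T+o(n),\tag{10}$$
where the remainder is deterministic.

**Step 3: The guarantee.** Fix $\theta$ with $\Gamma(P,\theta)<\infty$. We have $p^\varepsilon(Q_s)\in S^\varepsilon(Q_s)$ and $\Gamma^\varepsilon(P',\theta)\le\Gamma^{3\varepsilon}(P,\theta)$. Also, $p_{s,c}\ge(1-\varepsilon)p^\varepsilon_c(Q_s)$ in every cell. Therefore
$$(1-\varepsilon)\{\theta'\mu(Q_s)-\Gamma^{3\varepsilon}(P,\theta)\}\le K_{p_s}(Q_s,P').$$
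Multiply by $n_s$, sum, and apply (10). The means are bounded, $|\widehat\mu-\overline\mu|_\infty\le2\varepsilon$, and $\Gamma^{3\varepsilon}(P,\theta)\to\Gamma(P,\theta)$. Hence
$$n\theta'\widehat\mu\le n\Gamma(P,\theta)+T+o(n),$$
again with a deterministic remainder. By (9), $L(P,\theta)\le\Gamma(P,\theta)$.

**Step 4: Typical paths.** Generate the outcomes in each stage and cell from a separate i.i.d. sequence. For every patient, generate the randomization coin whether or not it is used. Put $b=\sqrt M\log n$. Let $\mathcal G$ be the event that, in every stage, the following discrepancies are at most $b$ for all initial segments:

- each stratum count minus its expectation;
- in each stratum, the number of coins indicating treatment 1 minus the sum of their probabilities;
- in each outcome sequence, the number of the first $j\le n_s$ values that are at most $y$, minus $jP_c([0,y])$, uniformly in $y$.

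The first two are controlled by the Azuma–Hoeffding inequality. The third is controlled by the bound $\Pr(\sup_y|F_j(y)-F(y)|>x)\le2e^{-2jx^2}$ for an empirical distribution function (Massart, 1990). A union bound gives $\Pr_P(\mathcal G)\to1$. We work on $\mathcal G$ with $n$ large, and constants may depend on $P$.

Suppose no assignment has yet been forced, and $j$ patients of stratum $w$ have entered stage $s$. Since $n_{lw}=q_wM+O(b)$ and $p_0\equiv1/2$,
$$
\begin{aligned}
H_w&=2\sum_{l<s}n_{lw}\{p_{l-1}(w)-p_l(w)\}+j\{2p_{s-1}(w)-1\}+O(kb)\\
&=(j-q_wM)\{2p_{s-1}(w)-1\}+O(kb).
\end{aligned}
$$
As $kb=o(M)$, this is less than $2M$ in absolute value. By induction, no assignment is ever forced.

Consider a cell with $q_w>0$. It receives at least $q_w\varepsilon M/4$ patients in each stage. Since $b/(\varepsilon M)=o(1/k)$, the empirical law of their outcomes is within $1/k$ of $P_c$ in $\mathcal W$. After rounding, it is within $2/k$.

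The law $Q_{s,c}$ is a mixture of these rounded empirical laws and $U$. Because reserves never exceed $7M$, the weight of $U$ is at most $(1-q_w\varepsilon/28)^s$. For $s\ge\varepsilon^{-2}$, this is at most $1/k$. For all such $s$,
$$\mathcal W(Q_{s,c},P_c)\le3/k\quad\text{if }q_w>0,\qquad\|q^{Q_s}-q^P\|_{\rm TV}\le1/k.\tag{11}$$
The earlier stages contain a fraction at most $\varepsilon\{1+o(1)\}$ of the patients. Hence $|\overline\mu-\mu(P)|_\infty\le\varepsilon\{1+o(1)\}$, while $|\widetilde\mu-\mu(P)|_\infty\le2/k$. It follows that $\widehat\mu=\widetilde\mu$ on $\mathcal G$. Together with Step 3, this proves (a) and (b).

**Step 5: Efficiency.** Let $P$ be nondegenerate with $V_\Gamma(P)<\infty$, and write $p=p_\Gamma(P)\in(0,1)^J$. Eventually $3/k\le\varepsilon^2/9$. By (11) and Lemma 1(d), $p_s\to p$ uniformly over $s\ge\varepsilon^{-2}$ on $\mathcal G$. Thus $N_c/n\to q_wp_c$ in probability.

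The sum of centered outcomes in each cell is a martingale of order $O_p(\sqrt n)$. The delta method now gives
$$\sqrt n(\widehat\delta-\delta)=\frac1{\sqrt n}\sum_{i=1}^n\Big\{\tau(W_i)-E\tau(W)+\frac{(2A_i-1)g_{A_i}(Y_i-m_{c_i})}{p_{c_i}}\Big\}+o_p(1).$$
The summands are bounded martingale differences whose average conditional variance converges to $V(p;P)$. The martingale central limit theorem gives the limit $N(0,V_\Gamma(P))$.

For a local sequence with covariate score $h_0$ and outcome scores $h_c$, the same theorem gives joint asymptotic normality with the log-likelihood ratio. The limiting mean of that ratio is minus half its variance. The limiting covariance is
$$E\{\tau(W)h_0(W)\}+\sum_cq_w(2a-1)g_a\int yh_c(y)\,dP_c(y),$$
which equals $\lim_n\sqrt n\{\delta(P^{(n)})-\delta(P)\}$. Le Cam's third lemma (van der Vaart, 1998, Example 6.7) shifts the limiting mean by this covariance. This proves regularity. ∎

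### Proof of Theorem 3

The first alarm ensures that every withdrawal is possible. The vector of stratum masses $(|R_{w1}|+|R_{w0}|)_w$ is itself a reserve with proportional withdrawals. Thus (8) applies to it with $G=q^P$, as well as to each cell with $G=P'_c$. Here $P'$ and $T$ are defined as in Step 2, and (9) still holds.

The second alarm ensures that the patients randomized according to $p_s$ replace the corresponding withdrawal to within $n^{2/3}+1$ in each cell. All other patients come from the lists. The final reserves, whose total mass is $j_k$, therefore satisfy
$$|R_c|=j_kq_w^{Q_k}\pi_c+O(n^{2/3})$$
on every path. Moreover, $\operatorname{KL}(Q_{k,c}\|P'_c)\le\log(|\mathcal Y_n|/\varepsilon)=O(\log n)$. Keeping the final reserve in (8) yields
$$\sum_{s<k}j_sK_{p_s}(Q_s,P')+j_kK_\pi(Q_k,P')\le T+o(n),$$
where terms with $j_s=0$ are omitted. By (3), $\pi\in S_\Gamma(Q_k)\subset S^\varepsilon(Q_k)$. The argument of Step 3 now shows that the procedure meets $\Gamma$.

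Next use the event $\mathcal G$ with $b=\sqrt n\log n$. Until an alarm is raised, induction over the fixed number of stages gives
$$|R_c|=n_1q_w\pi_c+O(b),\qquad q^{Q_s}=q^P+O(b/n)$$
at the end of each stage. The monitored discrepancies are $O(b)$. Since $\alpha n_1\ge M+\alpha n^{3/4}$, neither alarm is raised for large $n$. Strata with $q_w=0$ have zero mass and cannot raise an alarm.

The quantity $\sup_y\big|R_c([0,y])-|R_c|P_c^\circ([0,y])\big|$ increases by at most $b$ at each deposit and does not increase at a withdrawal. Hence $\mathcal W(Q_{s,c},P_c)=O(n^{-1/4})=o(\varepsilon^2)$ whenever $q_w>0$. Both $\overline\mu$ and $\widetilde\mu$ are then within $o(\varepsilon)$ of $\mu(P)$. This proves consistency and shows that $\widehat\mu=\widetilde\mu$ on $\mathcal G$.

For nondegenerate $P$, we have $V_\Gamma(P)\le V(\pi;P)<\infty$. Lemma 1(d) gives $p_s\to p_\Gamma(P)$, so $\widehat p\to(1-\gamma_k)\pi+\gamma_kp_\Gamma(P)$. The argument of Step 5 gives regularity with the stated variance. The final inequality follows from convexity of $V$. ∎

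### Proof of Corollary 1

Every $P\in\mathcal P_+$ satisfies $P\succeq Q$ for all $Q$. Choosing $\phi(Q)$ to be a limit allocation and applying (7) proves (a).

For $P,P'\in\mathcal P_+$, the difference $|K_p(Q,P)-K_p(Q,P')|$ is at most twice the largest absolute log ratio of their component probabilities. This holds uniformly in $p$ and $Q$, so $\Gamma_\phi$ is continuous on the open set $\mathcal P_+$. Redefined as $\infty$ elsewhere, it is a guarantee for which $\phi(Q)$ is permissible at $Q$. Theorem 2 proves (b).

If a procedure meets $\Gamma$, its limit allocations are permissible, so (7) gives the lower bound in (c). For attainment, let $\phi(Q)$ maximize $K_p(Q,P_0)$ over $S_\Gamma(Q)$, and apply Theorem 2 to the guarantee $\min(\Gamma,\Gamma_\phi)$. ∎

### Proof of Corollary 2

**Parts (a) and (b).** Put $Z=Y$ in arm 1 and $Z=1-Y$ in arm 0, and let $X=2Z-1$. Then
$$\Lambda_{1/2}(P,(\lambda,-\lambda))=\log\sum_wq_w^Pe^{(\psi_{w1}+\psi_{w0})/2},\qquad\psi_c=\log E_{P_c}e^{\lambda X}.\tag{12}$$
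Given $Q$ and $\lambda>0$, take $q^P=q^Q$. Let $P_c$ be $e^{-2\lambda Z}Q_c$, with the missing mass placed at $Z=0$. Then $\psi_c\le\log2-\lambda$, so
$$I_{1/2}(P,\Delta(Q))\ge\lambda\{1+\Delta(Q)\}-\log2.$$
Also, $\operatorname{KL}(Q_c\|P_c)\le2\lambda E_{Q_c}Z$. Letting $\lambda\to\infty$ shows that every permissible $p$ satisfies
$$\sum_cq^Q_wp_cE_{Q_c}Z\ge\rho\{1+\Delta(Q)\}/2.\tag{13}$$
The same argument applies with $1-Z$ and $-\Delta$ in place of $Z$ and $\Delta$. When $\rho=1$, both sides of the two inequalities sum to one. Equality must therefore hold in (13), which is (5).

Let $p_{\rm opt}$ minimize $V(\cdot;Q)$, and put $p=(1-\rho)p_{\rm opt}+\rho/2$. Then $K_p\ge\rho K_{1/2}$, so $p$ is permissible by (3). Since $p_c\ge(1-\rho/2)p_{{\rm opt},c}$, we obtain $V_\rho\le V_{\rm opt}/(1-\rho/2)$.

For the reverse bound, take Bernoulli outcomes with $m_{w1}=\eta$ and $m_{w0}=\eta^2$ in all strata. By (13), $\sum_wq_wp(w)\le1-\rho/2+\eta$. Jensen's inequality gives
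$$V_\rho\ge\frac{\eta(1-\eta)}{1-\rho/2+\eta}.$$
Since $V_{\rm opt}/\eta\to1$ as $\eta\to0$, part (a) follows.

**Part (c).** Let $Q$ be the stated population, so $\Delta(Q)=0$. Put $\xi_c=E_{Q_c}X$ and $e_c=2p_c-1$. Two cells have $(\xi_c,e_c)=(0,0.2)$, and the other two have $(\pm0.8,-0.2)$. We must show that $K_p+\Lambda_{1/2}\ge0$ for all $P\succeq Q$ and all $\lambda$. The variational inequality applied to (12) gives
$$4(K_p+\Lambda_{1/2})\ge\sum_c\{(1+e_c)\operatorname{KL}(Q_c\|P_c)+\psi_c\}.$$
Let $G_c=e^{\lambda X-\psi_c}P_c$, $u_c=E_{G_c}X$ and $x=-\tanh\lambda$. Then
$$\operatorname{KL}(Q_c\|P_c)=\operatorname{KL}(Q_c\|G_c)+\lambda\xi_c-\psi_c,\qquad-\psi_c=\log\cosh\lambda+\log(1+xu_c).$$
Since $\sum_ce_c=\sum_c(1+e_c)\xi_c=0$, the preceding lower bound equals
$$\sum_c\{(1+e_c)\operatorname{KL}(Q_c\|G_c)+e_c\log(1+xu_c)\}.\tag{14}$$
By symmetry, we may assume $0\le x<1$.

In a cell with $\xi_c=0$, write $u_c=\tanh y$. The divergence is $\log\cosh y$, and
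$$\log(1+xu_c)=\operatorname{artanh}(xu_c)+\tfrac12\log(1-x^2u_c^2)\ge-x|y|-\log\cosh y.$$
For $0\le z<1$, we have $\sup_y(zy-\log\cosh y)=\int_0^z\operatorname{artanh}t\,dt\le z^2/\{2(1-z^2)\}$. Taking $z=0.2x$ shows that each such cell contributes at least $-0.021x^2$ to (14).

In each remaining cell, choose $\beta>0$ so that $f=\{5-\beta(1+xX)\}/4$ is positive. Concavity gives
$$0.8\log E_{G_c}f+0.2\log\{\beta(1+xu_c)\}\le0.$$
By the variational inequality, the cell contributes at least $0.8E_{Q_c}\log f+0.2\log\beta$. Take $\beta=1+0.8x$ when $\xi_c=-0.8$, and its reciprocal when $\xi_c=0.8$. The two $\log\beta$ terms cancel. With $z=x/(1+0.8x)\le x$, the two cells together contribute at least
$$0.8\big[0.9\log(1+0.05x+0.2x^2)+0.1\log(1-0.45x-0.2x^2)+0.9\log(1-0.05z)+0.1\log(1+0.45z)\big].$$
Use $\log(1+t)\ge t-t^2/2$ for $t\ge0$, and $\log(1-t)\ge-t-t^2$ for $0\le t\le0.65$. The last display is then at least
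$$0.8\,(0.16-0.028125-0.04225-0.00225-0.010125)\,x^2=0.0618x^2.$$
This is at least $0.042x^2$, so (14) is nonnegative.

**Part (d).** The guarantee can be met, because (12), the arithmetic-geometric mean inequality and Hoeffding's lemma give $\Lambda_{1/2}\le\lambda\Delta+\lambda^2/2$.

For Bernoulli laws with means $(1+y)/2$ and $(1+y+h)/2$, the divergence of the first from the second is
$$\int_y^{y+h}\frac{t-y}{1-t^2}\,dt\ge\frac{h^2}2\Big(1+y^2+\frac43yh+\frac{h^2}2\Big)\ge\frac{h^2}2\Big(1+\frac{y^2}9\Big).$$
Put $y_a=2\mu_a(Q)-1$. By the Cauchy–Schwarz inequality, $p$ is permissible at $Q$ if
$$\sum_a\frac1{p_a(1+y_a^2/9)}\le4.\tag{15}$$
The optimal allocation is $p_a=\sigma_a/(\sigma_1+\sigma_0)$, where $\sigma_a^2=1-y_a^2\ge5/9$. By symmetry, suppose $\sigma_0\le\sigma_1$. Then
$$\sum_ap_a^{-1}\le4+(1-\sigma_0)^2/\sigma_0.$$
The factor $1+y_0^2/9$ in (15) reduces this sum by at least $y_0^2/(10p_0)\ge(1-\sigma_0^2)/5$. Thus (15) holds if $\sigma_0^2+6\sigma_0\ge5$, which is true for $\sigma_0\ge\sqrt5/3$. ∎
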